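\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calA}{\mathcal A}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\br}{bar}
\DeclareMathOperator{\pr}{Pr}

\title[A criterion for decomposition of the Kantorovich problem]{A criterion for decomposition of the Kantorovich problem on simplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
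Consider the Kantorovich problem with linear restrictions, for marginals that range over simplexes of probability measures. Zaev gave sufficient conditions under which it reduces to a transport problem between the boundaries of the simplexes. We prove that the reduction is valid for all costs if and only if the extreme admissible plans have extreme marginals, and we compute its largest error when it is not valid. The cost, the simplexes and the countably many restrictions need only be Borel, and the simplexes need not be ergodic decomposable. A second criterion treats a single lower semicontinuous cost. We also show that the classical problem with an invariant lower semicontinuous cost decomposes over the ergodic components of any countable group, although it may have no invariant solution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the reduction of a constrained transport problem to problems with extreme marginals.

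The model case is a group acting on two Polish spaces. The marginals $\mu_1,\mu_2$ are invariant, and only invariant plans are admissible. Each $\mu_i$ is the barycenter of a unique measure $\tilde\mu_i$ on the set of ergodic measures. Write $V_c(\mu_1,\mu_2)$ for the infimum of $\int c\,d\pi$ over the admissible plans with these marginals. One can build such a plan by first coupling $\tilde\mu_1$ with $\tilde\mu_2$ and then coupling each pair of ergodic components. Nothing is lost in this way exactly when
\begin{equation}\label{formula}
V_c(\mu_1,\mu_2)=\inf\Big\{\int V_c(e_1,e_2)\,d\lambda\colon\ \lambda\text{ is a coupling of }\tilde\mu_1\text{ and }\tilde\mu_2\Big\}.
\end{equation}

The formula makes sense for any two simplexes of measures and any linear restriction on the plans. Zaev \cite[Theorem 5.5]{Zaev} proved it under two groups of hypotheses. The first group is topological: the simplexes are closed, the restrictions are weakly continuous, and the cost functional is lower semicontinuous (l.s.c.). The second is structural: the simplexes are ergodic decomposable, and the admissible plans lie coherently in a third ergodic decomposable simplex on the product space.

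\begin{question}
For exactly which restrictions and costs is \eqref{formula} true? How large is the error when it is false?
\end{question}

The following statement is a part of our answer.

\begin{theorem}\label{intro}
Let $M_1,M_2$ be Borel simplexes of probability measures on Polish spaces. Let the admissible plans be those with marginals in $M_1,M_2$ that satisfy countably many inequalities $\int\omega\,d\pi\le0$ with bounded Borel $\omega$. Then \eqref{formula} holds for all marginals and all Borel costs with values in $[0,\infty]$ if and only if every extreme point of the set of admissible plans has extreme marginals.
\end{theorem}

Thus the topological hypotheses can be dropped, and the structural ones can be replaced by a single condition which is also necessary. The main theorem (Theorem \ref{main}) allows countably many marginals and describes all optimal plans. It also applies when the condition fails. For costs with values in $[0,1]$, the supremum of the error in \eqref{formula} equals the supremum of the total variation distance from an extreme admissible plan to the decomposable plans with the same marginals.

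The difficulty is that neither the simplexes nor the sets of admissible plans are closed, so Choquet's theorem and the Hahn--Banach theorem do not apply to them. We work instead with measures on the set of plans. Once the barycenter of such a measure is fixed, or converges in variation, both the Borel restrictions and the conditions on the marginals survive weak limits. This yields an integral representation, which proves sufficiency. It also yields closedness of the decomposable plans in variation, which together with a separation argument proves necessity.

The formula can hold for one cost without holding for all. For continuous restrictions and an l.s.c.\ cost, it holds if and only if every non-extreme pair of finite cost is the midpoint of some nondegenerate segment on which $V_c$ is affine (Theorem \ref{onecost}). A natural case is the problem with \emph{no} restriction and an invariant l.s.c.\ cost, which decomposes for every countable group (Theorem \ref{symmetric}). For amenable groups acting continuously, one can deduce this from Zaev's theorem and the existence of invariant optimal plans \cite{Moameni,Orbanz}. For other groups such plans need not exist \cite{Mester}.

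Several later works are close to \cite{Zaev}. Measurable dependence of optimal plans on a parameter is studied in \cite{BM}; see also the survey \cite{Bogachev}. Formula \eqref{formula} is proved in \cite{DD,DEN} for finite identifiable mixtures, when the admissible plans are by definition mixtures of couplings of the components. Lemma \ref{value} below is the measurable form of that argument and of the corresponding step in \cite{Zaev}. Guo and McGoff \cite{GM} study linear constraints on invariant measures, including those that define a face. Related uses of extreme points in coupling problems appear in \cite{Ciosmak,YY}. We know of no earlier converse to Zaev's theorem and no earlier formula for the error. Our tools are adaptations of known ones and are credited where they appear.

Sections 2 and 3 contain the definitions and examples. Section 4 contains the representation and separation results. The criteria are proved in Section 5, which ends with examples showing that their hypotheses cannot be dropped. Section 6 extends Zaev's theorem on Wasserstein-like distances and corrects its assertion about the triangle inequality.

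\section{Preliminaries: barycenters and Borel simplexes}

For a Polish space $X$, the set $\calP(X)$ of Borel probability measures carries the weak topology. We write $\mu(f)=\int f\,d\mu$ and
$$
\|\mu-\nu\|=\sup_{0\le f\le1}\big(\mu(f)-\nu(f)\big).
$$
Borel and continuous functions $f$ give the same supremum. For universally measurable $S\subseteq X$, let $\calP(S)\subseteq\calP(X)$ consist of the measures concentrated on $S$. The barycenter map $\br\colon\calP(\calP(X))\to\calP(X)$, $\br\Lambda=\int\nu\,d\Lambda(\nu)$, is continuous. An analytic set $S\subseteq\calP(X)$ is \textbf{measure convex} if $\br\calP(S)\subseteq S$. The set of extreme points of a convex set $S$ is denoted by $\partial_eS$.

We use three classical results.

\begin{theorem}[{\cite[15.2, 18.1, 21.10, 30.13]{Kechris}}]\label{dst}
Let $X,Y$ be Polish spaces.
\begin{enumerate}
\item An injective Borel map from a Borel subset of $X$ to $Y$ has Borel image and Borel inverse.
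\item (Measurable selection.) The projection $A'\subseteq X$ of an analytic set $A\subseteq X\times Y$ is analytic, hence universally measurable. For each $\lambda\in\calP(X)$ there is a Borel map $s\colon X\to Y$ with $(x,s(x))\in A$ for $\lambda$-a.e.\ $x\in A'$.
\item (Capacitability.) Let $J$ be a finite nonnegative monotone function on all subsets of $X$, continuous along increasing sequences. Suppose that every compact $S$ with $J(S)<r$ has an open neighbourhood $U$ with $J(U)<r$. Then $J(A)=\sup\{J(S)\colon S\subseteq A\text{ compact}\}$ for every analytic $A$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{proper}
If $C\subseteq\calP(X)$ is compact, then $\br^{-1}(C)$ is compact. If $S\subseteq\calP(X)$ is Borel, then $\br\calP(S)$ is analytic and measure convex.
\end{lemma}

\begin{proof}
Choose compact sets $K_n\subseteq X$ with $\mu(X\setminus K_n)\le4^{-n}$ for all $\mu\in C$. The set $\{\nu\colon\nu(X\setminus K_n)\le2^{-n}\text{ for all }n\ge m\}$ is compact. By Markov's inequality, its complement has measure at most $2^{1-m}$ under every $\Lambda\in\br^{-1}(C)$. So the closed set $\br^{-1}(C)$ is tight.

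The set $\br\calP(S)$ is a continuous image of a Borel set. Given a probability measure $\Theta$ on it, select $\Lambda_\nu\in\calP(S)$ measurably, with $\br\Lambda_\nu=\nu$ for $\Theta$-a.e.\ $\nu$. Then $\int\Lambda_\nu\,d\Theta$ belongs to $\calP(S)$ and has barycenter $\br\Theta$.
\end{proof}

\begin{definition}
Let $E\subseteq\calP(X)$ be a nonempty Borel set such that $\br$ is injective on $\calP(E)$. We call $M=\br\calP(E)$ a \textbf{Borel simplex} with boundary $E$. For $\mu\in M$, the measure in $\calP(E)$ with barycenter $\mu$ is denoted by $\tilde\mu$.
\end{definition}

These are Dynkin's simplexes \cite{Dynkin} with Borel boundary. By Theorem \ref{dst}(1), the set $M$ and the map $\mu\mapsto\tilde\mu$ are Borel. The set $M$ is measure convex, and $\partial_eM=E$. Although $M$ need not be closed, it has the following compactness property.

\begin{lemma}\label{hidden}
If $M$ is a Borel simplex and $\mu\in M$, then the set $\{\rho\in\calP(M)\colon\br\rho=\mu\}$ is compact.
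\end{lemma}

\begin{proof}
The set $N=\{\Theta\in\calP(\calP(\calP(X)))\colon\br\Theta=\tilde\mu\}$ is compact by Lemma \ref{proper}. Each $\Theta\in N$ is concentrated on $\calP(E)$, since $\tilde\mu(E)=1$. Hence the continuous map $\Theta\mapsto\br_\#\Theta$ sends $N$ into the set in question.

This map is onto. Given $\rho$, let $\Theta$ be its image under $\nu\mapsto\tilde\nu$. Then $\br_\#\Theta=\rho$. The measure $\br\Theta$ lies in $\calP(E)$ and has barycenter $\mu$, so it equals $\tilde\mu$.
\end{proof}

\begin{definition}
A Borel simplex $M$ is \textbf{ergodic decomposable} if it comes with a $\sigma$-algebra $\calA^0$ of Borel sets and an $\calA^0$-measurable map $\xi\colon X\to E$ which is a conditional distribution, given $\calA^0$, of every $\mu\in M$.
\end{definition}

In this case $\tilde\mu=\xi_\#\mu$. In particular, for $e\in E$ we have $\xi=e$ almost everywhere with respect to $e$. It follows that $e(A)\in\{0,1\}$ for $A\in\calA^0$, and that distinct extreme points are mutually singular. The simplexes of marginals in \cite[Theorem 5.5]{Zaev} are of this kind; see \cite[Section 2]{Zaev}.

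\begin{example}[Invariant measures]\label{inv1}
For a countable group $G$ of Borel automorphisms of $X$, the set $\calP_G(X)$ of invariant measures, if nonempty, is an ergodic decomposable Borel simplex. Here $\calA^0$ consists of the invariant Borel sets. The same holds for a single Borel map; see \cite{Farrell,Varadarajan,Dynkin}. An arbitrary group of homeomorphisms has the same invariant measures as some countable subgroup, because each element imposes a closed condition and $\calP(X)$ has a countable base.
\end{example}

\begin{example}[Discounted Markov chains]\label{markov1}
Let $P$ be a Borel Markov kernel on a Polish space $S$. Fix $0<\theta<1$ and put $U=(1-\theta)\sum_{n\ge0}\theta^nP^n$. A measure $\rho$ is recovered from $m=\rho U$ by $(1-\theta)\rho=m-\theta mP$. Hence the measures $U(s,\cdot)\otimes P$, $s\in S$, form the boundary of a Borel simplex on $S\times S$. If $S$ has more than one point and all the measures $P(s,\cdot)$ are equivalent, then distinct extreme points are not singular. Such a simplex is not ergodic decomposable.
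\end{example}

\section{Kantorovich problem with Borel linear restrictions}

Fix Polish spaces $X_i$ and Borel simplexes $M_i\subseteq\calP(X_i)$ with boundaries $E_i$, where $i$ ranges over a nonempty subset of $\N$. Put
$$
Z=\prod_iX_i,\qquad M=\prod_iM_i,\qquad E=\prod_iE_i.
$$
For $\pi\in\calP(Z)$, let $\pr\pi=(\pr_i\pi)_i$ be the family of its marginals. For $\mu=(\mu_i)$, let $\Pi(\mu)=\{\pi\colon\pr\pi=\mu\}$. For $\mu\in M$, define $\Pi(\tilde\mu)\subseteq\calP(E)$ in the same way. Recall that, by Prokhorov's theorem, the measures on a countable product of Polish spaces whose marginals lie in prescribed compact sets form a compact set.

\begin{definition}
A \textbf{Borel restriction} is a pair $R=(\Omega,M)$, where $\Omega$ is a countable family of bounded Borel functions on $Z$. It is \textbf{continuous} if $\Omega\subseteq C_b(Z)$. We put
$$
H_\Omega=\{\pi\in\calP(Z)\colon\pi(\omega)\le0\text{ for all }\omega\in\Omega\},\qquad
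\Pi_R=\{\pi\in H_\Omega\colon\pr\pi\in M\},
$$
and $\Pi_R(\mu)=\Pi_R\cap\Pi(\mu)$. The elements of $\Pi_R$ are the \textbf{admissible plans}.
\end{definition}

The set $\Pi_R$ is Borel and measure convex. We assume that it is nonempty, but some of the sets $\Pi_R(\mu)$ may be empty. Equalities are covered by including both $\omega$ and $-\omega$. Every closed convex subset of $\calP(Z)$ equals $H_\Omega$ for a countable $\Omega\subseteq C_b(Z)$, by the Hahn--Banach theorem and the Lindel\"of property.

For a Borel cost $c\colon Z\to[0,\infty]$ and $\mu\in M$, set
$$
V_c(\mu)=\inf_{\pi\in\Pi_R(\mu)}\pi(c),\qquad
\widehat V_c(\mu)=\inf_{\lambda\in\Pi(\tilde\mu)}\int_EV_c\,d\lambda,
$$
with $\inf\emptyset=\infty$. The sets $\{V_c<t\}$ are analytic, so the integral is defined. Formula \eqref{formula} reads $V_c=\widehat V_c$.

\begin{definition}
A plan is \textbf{decomposable} if it is the barycenter of a probability measure on $\{\gamma\in\Pi_R\colon\pr\gamma\in E\}$. Let $D_R$ be the set of such plans, and let $D_R(\mu)=D_R\cap\Pi(\mu)$. The \textbf{defect} of $\pi\in\Pi_R$ is
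$$
\kappa_R(\pi)=\inf\{\|\pi-\pi'\|\colon\pi'\in D_R(\pr\pi)\}.
$$
\end{definition}

By Lemma \ref{proper}, the sets $D_R\subseteq\Pi_R$ and $D_R(\mu)$ are analytic and measure convex. Uniqueness of the measures $\tilde\mu_i$ gives
\begin{equation}\label{lift}
D_R(\mu)=\br\calL(\mu),\qquad
\calL(\mu):=\{\Lambda\in\calP(H_\Omega)\colon(\pr_i)_\#\Lambda=\tilde\mu_i\text{ for all }i\}.
\end{equation}

\begin{definition}
The restriction $R$ is \textbf{boundary preserving} if $\pr\gamma\in E$ for every $\gamma\in\partial_e\Pi_R$.

Suppose that the $M_i$ are ergodic decomposable, with data $(\calA_i^0,\xi_i)$. A set $K\subseteq\calP(Z)$ is \textbf{local} if $\pi(\,\cdot\mid z_i\in A)\in K$ whenever $\pi\in K$, $A\in\calA_i^0$ and $\pi(z_i\in A)>0$.
\end{definition}

We compare this setting with that of \cite{Zaev}. There one has two closed ergodic decomposable simplexes and any family of equalities $\pi(\omega)=0$. The hypotheses are as follows.
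\begin{itemize}
\item \emph{Weak regularity.} Each map $\pi\mapsto\pi(\omega)$ is continuous on $\pr^{-1}(M)$, and each $\mu\in M$ has an admissible plan.
\item \emph{Ergodic decomposability.} The admissible plans lie in an ergodic decomposable simplex $N$ on $Z$. Its extreme points have extreme marginals, and its $\sigma$-algebra $\mathcal C$ contains $\calA^0_1\otimes\calA^0_2$.
\item \emph{Coherency.} $\int_S\omega\,d\pi=0$ for all $\omega$, all $S\in\mathcal C$ and all admissible $\pi$.
\end{itemize}

\begin{proposition}\label{zaev}
Under these hypotheses the set of admissible plans is local, and it equals $\Pi_R$ for a continuous restriction $R$.
\end{proposition}

\begin{proof}
The set is closed and convex, which gives the second assertion. Let $\pi$ be admissible, and let $S=\{z_i\in A\}$ with $A\in\calA_i^0$ and $\pi(S)>0$. Since $S\in\mathcal C$, the measure $\pi(\,\cdot\mid S)$ is a mixture of extreme points of $N$. So its marginals lie in $M$. It satisfies the equalities by coherency.
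\end{proof}

\begin{example}[Invariant measures]\label{inv2}
Take the simplexes of Example \ref{inv1}, and admit the plans that are invariant under the diagonal action. Invariance can be tested on a countable generating algebra, so this is a Borel restriction. Conditioning on an invariant set preserves invariance, so $\Pi_R$ is local.

Now add one inequality $\pi(\omega)\le0$. Suppose that there are ergodic plans $\gamma,\gamma'$ with $\pr\gamma\ne\pr\gamma'$ and $\gamma(\omega)<0<\gamma'(\omega)$. Then locality is lost. Indeed, $(1-\eps)\gamma+\eps\gamma'$ is admissible for small $\eps$, and conditioning it on $\{\xi_i(z_i)=\pr_i\gamma'\}$ for a suitable $i$ gives $\gamma'$.
\end{example}

\begin{example}[Discounted Markov chains]
Take the simplexes of Example \ref{markov1} for two kernels $P_1,P_2$ and the same $\theta$. A plan is the law of a pair $(s,s')$ of points of $S_1\times S_2$. Require that the conditional law of $s_i'$ given $s$ be $P_i(s_i,\cdot)$, and that $\theta\,\mathrm{Law}(s')\le\mathrm{Law}(s)$. Testing on countable generating algebras shows that this is a Borel restriction. For finite chains, linear programs of this kind compute bisimulation metrics \cite{Calo}.

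An admissible plan has the form $m\otimes P$, where $P(s,\cdot)$ couples $P_1(s_1,\cdot)$ and $P_2(s_2,\cdot)$ for every $s$. Build $U$ from $P$ as before. Then $m=\rho U$ for the probability measure $\rho=(m-\theta mP)/(1-\theta)$. So the plan is a mixture of the admissible plans $U(s,\cdot)\otimes P$, whose marginals are extreme. Thus $\Pi_R=D_R$, although the hypotheses of \cite{Zaev} fail in general.
\end{example}

\section{Representation and separation of transport plans}

Throughout this section $R$ is a Borel restriction. The next lemma takes the place of weak regularity.

\begin{lemma}\label{limit}
Let $\Lambda_n\in\calP(H_\Omega)$ converge weakly to $\Lambda\in\calP(\calP(Z))$. If $\|\br\Lambda_n-\br\Lambda\|\to0$, then $\Lambda\in\calP(H_\Omega)$.
\end{lemma}

\begin{proof}
Write $\pi_n=\br\Lambda_n$ and $\pi=\br\Lambda$. Given $\omega\in\Omega$ and $\eps>0$, choose $g\in C_b(Z)$ with $\pi(|\omega-g|)<\eps$. The function $\gamma\mapsto\gamma(g)^+$ is bounded and continuous, and on $H_\Omega$ it is at most $\gamma(|\omega-g|)$. Hence
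$$
\int\gamma(\omega)^+\,d\Lambda\le\eps+\lim_n\int\gamma(g)^+\,d\Lambda_n\le\eps+\lim_n\pi_n(|\omega-g|)\le2\eps.
$$
So $\gamma(\omega)\le0$ for $\Lambda$-a.e.\ $\gamma$. Since $\Omega$ is countable, the lemma follows.
\end{proof}

For sets defined by countably many moment conditions, integral representations go back to von Weizs\"acker and Winkler \cite{WW}. Here we also have the conditions $\pr_i\pi\in M_i$, which Lemma \ref{hidden} handles. Maximizing a strictly convex function is the usual device in the proof of Choquet's theorem \cite{Phelps}.

\begin{theorem}\label{represent}
Every $\pi\in\Pi_R$ is the barycenter of a probability measure concentrated on $\partial_e\Pi_R$.
\end{theorem}

\begin{proof}
Let $\mathcal R=\{\Lambda\in\calP(\Pi_R)\colon\br\Lambda=\pi\}$. It contains $\delta_\pi$. Inside the compact set $\br^{-1}(\{\pi\})$ it is defined by the conditions
$$
\Lambda\in\calP(H_\Omega),\qquad
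(\pr_i)_\#\Lambda\in\{\rho\in\calP(M_i)\colon\br\rho=\pr_i\pi\}\quad\text{for all }i.
$$
These conditions are closed, by Lemmas \ref{limit} and \ref{hidden}. So $\mathcal R$ is compact.

Choose continuous functions $f_k\colon Z\to[0,1]$ that separate measures. The function $\Phi(\gamma)=\sum_{k\ge1}2^{-k}\gamma(f_k)^2$ is bounded, continuous and strictly convex. Let $\Lambda$ maximize $\int\Phi\,d\Lambda$ over $\mathcal R$.

The set $\Pi_R\setminus\partial_e\Pi_R$ is the projection of the Borel set of triples $(\gamma,\gamma^+,\gamma^-)\in\Pi_R^3$ with $\gamma^+\ne\gamma^-$ and $2\gamma=\gamma^++\gamma^-$. Suppose that it has positive $\Lambda$-measure. Select such $\gamma^\pm$ measurably on a Borel subset of positive measure, and put $\gamma^\pm=\gamma$ elsewhere. Then $\frac12\int(\delta_{\gamma^+}+\delta_{\gamma^-})\,d\Lambda$ lies in $\mathcal R$ and gives $\Phi$ a strictly larger integral. This is a contradiction.
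\end{proof}

\begin{proposition}\label{closed}
For $\mu\in M$, the set $D_R(\mu)$ is closed in total variation. If $R$ is continuous, it is weakly compact.
\end{proposition}

\begin{proof}
We use \eqref{lift}. The set $\calL(\mu)$ lies in the compact set $\br^{-1}(\Pi(\mu))$, and the conditions $(\pr_i)_\#\Lambda=\tilde\mu_i$ are closed. If $R$ is continuous, then $H_\Omega$ is closed, so $\calL(\mu)$ and its image are compact.

In general, let $\Lambda_n\in\calL(\mu)$ and $\|\br\Lambda_n-\pi\|\to0$. A subsequence converges weakly to some $\Lambda$, and $\br\Lambda=\pi$. By Lemma \ref{limit}, $\Lambda\in\calL(\mu)$.
\end{proof}

Closedness in variation gives a separating functional on the Banach space of measures, but such a functional need not come from a cost function. The next proposition supplies a Borel cost. For compact sets it is the minimax formula for statistical tests; see \cite{LRR}. The passage to analytic sets is in the spirit of Mokobodzki's separation theorem \cite[Chapter IX]{KL} and of Preiss's extension of Rainwater's theorem \cite{Preiss}. We claim no novelty for it and include a proof for completeness.

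\begin{proposition}\label{separate}
Let $D\subseteq\calP(Z)$ be analytic and measure convex, and let $\pi\in\calP(Z)$. Then
$$
\sup_{c}\Big(\inf_{\gamma\in D}\gamma(c)-\pi(c)\Big)=\inf_{\gamma\in D}\|\pi-\gamma\|,
$$
where $c$ ranges over the Borel functions $Z\to[0,1]$.
\end{proposition}

\begin{proof}
We may assume $D\ne\emptyset$. Denote the right side by $r$. The left side is clearly at most $r$. For $S\subseteq\calP(Z)$ put
$$
J(S)=\inf_f\Big(\pi(1-f)+\sup_{\gamma\in S}\gamma(f)\Big),
$$
where $f\colon Z\to[0,1]$ is Borel and $\sup\emptyset=0$. Taking $c=1-f$, we see that it suffices to prove $J(D)\le1-r$. We check the hypotheses of Theorem \ref{dst}(3). Monotonicity is clear.

Let $S_n\uparrow S$ and $L=\lim J(S_n)$. Choose $f_n$ with $\pi(1-f_n)+\gamma(f_n)\le L+1/n$ for all $\gamma\in S_n$. By weak compactness in $L^2(\pi)$ and Mazur's lemma, there are convex combinations $g_n$ of $f_n,f_{n+1},\dots$ that converge $\pi$-a.e. Put $f=\liminf g_n$ everywhere. Dominated convergence for $\pi$ and Fatou's lemma for $\gamma$ give $\pi(1-f)+\gamma(f)\le L$ for every $\gamma\in S$. Hence $J(S)=L$.

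Next let $S$ be compact and $\eps>0$. Take $f$ within $\eps$ of the infimum $J(S)$. By Lusin's theorem, $f$ is continuous on a compact set $K$ with $\pi(K)>1-\eps$. The function $h=f1_K\le f$ is upper semicontinuous. So $U=\{\gamma\colon\gamma(h)<\sup_{\gamma'\in S}\gamma'(f)+\eps\}$ is an open neighbourhood of $S$, and $J(U)\le J(S)+3\eps$.

It remains to bound $J(S)$ for nonempty compact $S\subseteq D$. The set $S'=\br\calP(S)$ is compact and convex, and $S\subseteq S'\subseteq D$. For continuous $f$, the expression $\pi(1-f)+\gamma(f)$ is affine in each variable and continuous in $\gamma$. The minimax theorem \cite{Fan} gives
$$
J(S)\le\max_{\gamma\in S'}\ \inf_{f\in C(Z,[0,1])}\big(\pi(1-f)+\gamma(f)\big)=\max_{\gamma\in S'}\big(1-\|\pi-\gamma\|\big)\le1-r.
$$
Capacitability now yields $J(D)\le1-r$.
\end{proof}

\section{Criteria for decomposition of the Kantorovich problem}

In the first two lemmas, $R$ is a Borel restriction and $c\colon Z\to[0,\infty]$ is Borel.

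\begin{lemma}\label{value}
For every $\mu\in M$ we have $\widehat V_c(\mu)=\inf\{\pi(c)\colon\pi\in D_R(\mu)\}$. In particular, $V_c\le\widehat V_c$.
\end{lemma}

\begin{proof}
If $\pi=\br\Lambda$ with $\Lambda\in\calL(\mu)$, then $\lambda=\pr_\#\Lambda$ lies in $\Pi(\tilde\mu)$, and $\int V_c\,d\lambda\le\int\gamma(c)\,d\Lambda=\pi(c)$.

Conversely, let $\lambda\in\Pi(\tilde\mu)$ with $\int V_c\,d\lambda<\infty$, and let $\eps>0$. Choose a Borel function $v$ equal to $V_c$ $\lambda$-a.e. The Borel set $\{(e,\gamma)\colon\gamma\in\Pi_R(e),\ \gamma(c)\le v(e)+\eps\}$ has nonempty sections for $\lambda$-a.e.\ $e$. For a measurable selection $\gamma^e$, the plan $\int\gamma^e\,d\lambda$ belongs to $D_R(\mu)$ and costs at most $\int V_c\,d\lambda+\eps$.
\end{proof}

\begin{lemma}\label{extreme}
Let $s\in\R$. Then $\widehat V_c\le V_c+s$ on $M$ if and only if $\widehat V_c(\pr\gamma)\le\gamma(c)+s$ for every $\gamma\in\partial_e\Pi_R$.
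\end{lemma}

\begin{proof}
Only the ``if'' part needs proof. Let $\pi\in\Pi_R(\mu)$ have finite cost, and let $\eps>0$. By Theorem \ref{represent}, $\pi=\br\Lambda$ with $\Lambda$ concentrated on extreme plans of finite cost. The set
$$
\{(\gamma,\gamma')\in\Pi_R\times D_R\colon\ \pr\gamma'=\pr\gamma,\ \gamma'(c)\le\gamma(c)+s+\eps\}
$$
is analytic. By the hypothesis and Lemma \ref{value}, its projection has full $\Lambda$-measure. Select $\gamma'$ as a measurable function of $\gamma$. Since $D_R$ is measure convex, $\int\gamma'\,d\Lambda\in D_R(\mu)$. Hence $\widehat V_c(\mu)\le\pi(c)+s+\eps$.
\end{proof}

For $\mu$ with $\Pi_R(\mu)\ne\emptyset$, define the error of the decomposition by
$$
\Delta_R(\mu)=\sup\big\{\widehat V_c(\mu)-V_c(\mu)\colon\ c\colon Z\to[0,1]\text{ Borel}\big\}.
$$

\begin{theorem}[Main theorem]\label{main}
Let $R$ be a Borel restriction on finitely or countably many Borel simplexes.

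\noindent\textbf{I.} The error satisfies
\begin{equation}\label{error}
\Delta_R(\mu)=\sup_{\pi\in\Pi_R(\mu)}\kappa_R(\pi),\qquad
\sup_\mu\Delta_R(\mu)=\sup_{\gamma\in\partial_e\Pi_R}\kappa_R(\gamma).
\end{equation}
An extreme plan $\gamma$ has $\kappa_R(\gamma)=0$ if and only if $\pr\gamma\in E$.

\noindent\textbf{II.} The following are equivalent:
\begin{enumerate}
\item[(a)] $V_c=\widehat V_c$ on $M$ for every Borel $c\colon Z\to[0,\infty]$;
\item[(b)] $V_c=\widehat V_c$ on $M$ for every Borel $c\colon Z\to[0,1]$;
\item[(c)] $R$ is boundary preserving;
\item[(d)] every admissible plan is decomposable.
\end{enumerate}
If $R$ is continuous, it suffices to take continuous costs in (b). If the simplexes are ergodic decomposable, the conditions hold if and only if $\Pi_R$ is local.

\noindent\textbf{III.} Suppose that these conditions hold and that $V_c(\mu)<\infty$. A plan $\pi\in\Pi_R(\mu)$ is optimal if and only if $\pi=\int\pi^e\,d\lambda(e)$, where $\lambda\in\Pi(\tilde\mu)$ is optimal for the cost $V_c$, the map $e\mapsto\pi^e$ is Borel, and $\pi^e$ is optimal in $\Pi_R(e)$ for $\lambda$-a.e.\ $e$.
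\end{theorem}

\begin{proof}
I. Lemma \ref{value} and Proposition \ref{separate} give, for $\pi\in\Pi_R$,
\begin{equation}\label{oneplan}
\sup_{0\le c\le1}\big(\widehat V_c(\pr\pi)-\pi(c)\big)=\kappa_R(\pi).
\end{equation}
The supremum over $\pi\in\Pi_R(\mu)$ is the first identity in \eqref{error}. For each bounded $c$, Lemma \ref{extreme} gives
$$
\sup_\mu\big(\widehat V_c(\mu)-V_c(\mu)\big)=\sup_{\gamma\in\partial_e\Pi_R}\big(\widehat V_c(\pr\gamma)-\gamma(c)\big).
$$
Take the supremum over $c$ and use \eqref{oneplan} to obtain the second identity.

If $\pr\gamma\in E$, then $\gamma\in D_R$ and $\kappa_R(\gamma)=0$. Conversely, let $\gamma$ be extreme with $\kappa_R(\gamma)=0$. By Proposition \ref{closed}, $\gamma=\br\Lambda$ for some $\Lambda\in\calL(\pr\gamma)$. Since $\Pi_R$ is measure convex and $\gamma$ is extreme, $\br\Lambda(\,\cdot\mid S)=\gamma$ for every Borel set $S$ with $\Lambda(S)>0$. So for each $f\in C_b(Z)$ we have $\gamma'(f)=\gamma(f)$ for $\Lambda$-a.e.\ $\gamma'$. Thus $\Lambda=\delta_\gamma$, and $\pr\gamma\in E$.

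II. The implication (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) follows from part I. Theorem \ref{represent} gives (c)$\Rightarrow$(d), and Lemma \ref{value} gives (d)$\Rightarrow$(a).

Let $R$ be continuous, and suppose that $\pi\in\Pi_R(\mu)\setminus D_R(\mu)$. The set $D_R(\mu)$ is convex and weakly compact. By the Hahn--Banach theorem and Lemma \ref{value}, there is a continuous $c\colon Z\to[0,1]$ with $V_c(\mu)\le\pi(c)<\widehat V_c(\mu)$. So continuous costs suffice.

Now let the simplexes be ergodic decomposable. Assume (d), and write $\pi\in\Pi_R(\mu)$ as $\br\Lambda$ with $\Lambda\in\calL(\mu)$. For $A\in\calA_i^0$, the number $\gamma(z_i\in A)$ is $0$ or $1$ for $\Lambda$-a.e.\ $\gamma$. Therefore $\pi(\,\cdot\mid z_i\in A)$ is the barycenter of $\Lambda$ conditioned on this number being $1$, and is admissible.

Conversely, let $\Pi_R$ be local and let $\gamma$ be extreme. If $0<\gamma(z_i\in A)<1$ for some $A\in\calA_i^0$, conditioning on $A$ and on its complement would split $\gamma$. So $\pr_i\gamma$ is trivial on $\calA_i^0$. Then $\xi_i$ is almost surely constant, and $\pr_i\gamma\in E_i$.

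III. Write $\pi=\br\Lambda$ with $\Lambda\in\calL(\mu)$. Disintegrate $\Lambda=\int\Lambda^e\,d\lambda(e)$ over $\lambda=\pr_\#\Lambda$, and put $\pi^e=\br\Lambda^e$. Then $\pi=\int\pi^e\,d\lambda$ with $\lambda\in\Pi(\tilde\mu)$ and $\pi^e\in\Pi_R(e)$ a.e. Every representation of this form satisfies
$$
\pi(c)=\int\pi^e(c)\,d\lambda\ge\int V_c\,d\lambda\ge\widehat V_c(\mu)=V_c(\mu).
$$
The plan is optimal exactly when both inequalities are equalities.
\end{proof}

\begin{remark}
By Proposition \ref{zaev}, part II contains \cite[Theorem 5.5]{Zaev}. The costs there are bounded below, so they are covered after adding a constant. The outer infimum there is that of $\int V_c\circ\xi\,d\tilde\pi$, where $\xi(z)=(\xi_i(z_i))_i$, over measures $\tilde\pi$ on $\mathcal C$ whose marginals agree with $\mu_i$ on $\calA_i^0$. It is at least $\widehat V_c(\mu)$, because $\xi_\#\tilde\pi\in\Pi(\tilde\mu)$. It is at most $V_c(\mu)$, because $\xi_\#\br\Lambda=\pr_\#\Lambda$ for $\Lambda\in\calL(\mu)$, so that $\int V_c\circ\xi\,d\pi\le\pi(c)$ for every admissible $\pi$.
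\end{remark}

We turn to a single cost. Lemma \ref{extreme} with $s=0$ is already a criterion in terms of extreme plans. For an l.s.c.\ cost there is one in terms of $V_c$ alone.

\begin{theorem}\label{onecost}
Let $R$ be continuous and let $c\colon Z\to[0,\infty]$ be l.s.c. Then $V_c=\widehat V_c$ on $M$ if and only if, for every $\mu\in M\setminus E$ with $V_c(\mu)<\infty$, there are $\mu^+\ne\mu^-$ in $M$ such that
\begin{equation}\label{split}
\mu=\tfrac12(\mu^++\mu^-),\qquad V_c(\mu)=\tfrac12\big(V_c(\mu^+)+V_c(\mu^-)\big).
\end{equation}
\end{theorem}

\begin{proof}
The formula $\inf\{\pi(c)\colon\pi\in H_\Omega\cap\Pi(\mu)\}$ extends $V_c$ to a convex function on $Y=\prod_i\calP(X_i)$. This extension is l.s.c., because plans with convergent marginals form a tight sequence, $H_\Omega$ is closed, and $\pi\mapsto\pi(c)$ is l.s.c.

Assume the splitting condition, and fix $\mu\in M$ with $V_c(\mu)<\infty$. Let $\mathcal S$ consist of all $\rho\in\calP(Y)$ such that $\int V_c\,d\rho\le V_c(\mu)$ and, for each $i$, the $i$-th marginal of $\rho$ lies in $\calP(M_i)$ and has barycenter $\mu_i$. This set contains $\delta_\mu$, and it is compact by Lemma \ref{hidden}. Choose a bounded continuous strictly convex function $\Psi$ on $Y$, as in Theorem \ref{represent}, and let $\rho$ maximize $\int\Psi\,d\rho$ over $\mathcal S$.

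Suppose that $\rho(M\setminus E)>0$. Since $V_c$ is Borel and $\rho$-a.e.\ finite, we can select measurably a splitting $\nu^\pm$ as in \eqref{split} for $\rho$-a.e.\ $\nu\in M\setminus E$. Put $\nu^\pm=\nu$ elsewhere. Then $\frac12\int(\delta_{\nu^+}+\delta_{\nu^-})\,d\rho$ lies in $\mathcal S$ and gives $\Psi$ a larger integral, a contradiction. So $\rho(E)=1$, whence $\rho\in\Pi(\tilde\mu)$ and $\widehat V_c(\mu)\le V_c(\mu)$.

Conversely, assume $V_c=\widehat V_c$, and let $\mu\in M\setminus E$ have finite cost. By compactness, some $\lambda\in\Pi(\tilde\mu)$ attains $\widehat V_c(\mu)$. Choose $j$ and a Borel set $B\subseteq E_j$ with $t=\tilde\mu_j(B)\in(0,1)$. Define probability measures $\lambda^\pm=\big(1\pm(1_B(e_j)-t)\big)\lambda$. Let $\mu_i^\pm$ be the barycenter of the $i$-th marginal of $\lambda^\pm$. Then $\mu$ is the midpoint of $\mu^+$ and $\mu^-$. These points differ, since $\widetilde{\mu_j^\pm}(B)=t\pm t(1-t)$. Finally,
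$$
V_c(\mu^+)+V_c(\mu^-)\le\int V_c\,d\lambda^++\int V_c\,d\lambda^-=2V_c(\mu),
$$
and convexity gives \eqref{split}.
\end{proof}

The next theorem gives decomposable problems whose restrictions need not be boundary preserving. It requires the problem to be invariant, but not the individual plans.

\begin{theorem}\label{symmetric}
Let a countable group $G$ act on each $X_i$ by Borel automorphisms, and let $M_i=\calP_G(X_i)$. Let $R$ be a continuous restriction such that $H_\Omega$ is local and $G$-invariant. Let $c\colon Z\to[0,\infty]$ be l.s.c., with $(g_\#\gamma)(c)=\gamma(c)$ for all $g\in G$ and $\gamma\in H_\Omega$. Then $V_c=\widehat V_c$ on $M$.

In particular, this holds for $\Omega=\emptyset$ and every invariant l.s.c.\ cost.
\end{theorem}

\begin{proof}
Fix $\pi\in\Pi_R(\mu)$. Put $\xi(z)=(\xi_i(z_i))_i$ and $\lambda=\xi_\#\pi\in\Pi(\tilde\mu)$. Disintegrate $\pi=\int\pi^e\,d\lambda(e)$ along $\xi$. It suffices to show that $V_c(e)\le\pi^e(c)$ a.e. The marginals of $\pi^e$ need not be $e_i$, and we shall correct them by averaging.

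First, $\pi^e\in H_\Omega$ a.e. Indeed, repeated use of locality gives $\int_B\pi^e(\omega)\,d\lambda\le0$ for every $\omega\in\Omega$ and every Borel rectangle $B\subseteq E$ that depends on finitely many coordinates. The monotone class theorem extends this to all Borel sets $B$.

For each $i$, choose continuous functions $f_{ik}\colon X_i\to[0,1]$, $k\in\N$, that determine weak convergence. Consider the vector $(2^{-i-k}f_{ik})$ in the unitary representation $\bigoplus_{i,k}L^2(\mu_i)$ of $G$. By the Alaoglu--Birkhoff theorem \cite{AB}, for any unitary representation the projection of a vector onto the invariant vectors lies in the closed convex hull of its orbit. The projection of $f_{ik}$ is $x\mapsto\xi_i(x)(f_{ik})$. Passing to a subsequence, we obtain finitely supported probability measures $m_n$ on $G$ such that
$$
\sum_gm_n(g)f_{ik}(gx)\longrightarrow\xi_i(x)(f_{ik})\qquad\text{for all $i,k$ and $\mu_i$-a.e.\ }x.
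$$

For $\lambda$-a.e.\ $e$, the measure $\pi^e$ is concentrated on points $z$ with $\xi(z)=e$ at whose coordinates these limits hold. Fix such an $e$ with $\pi^e\in H_\Omega$, and put $\gamma_n=\sum_gm_n(g)\,g_\#\pi^e$. Then $\gamma_n\in H_\Omega$ and $\gamma_n(c)=\pi^e(c)$. By dominated convergence, $\pr_i\gamma_n\to e_i$ for every $i$. Hence $(\gamma_n)$ has a limit point $\gamma$. It lies in $\Pi_R(e)$, and $\gamma(c)\le\pi^e(c)$.
\end{proof}

For example, let $X_1=X_2=\{0,1\}^G$, and let $c$ be $0$ on $\{x\le y\}$ and $\infty$ elsewhere. We find that an invariant measure $\mu_2$ stochastically dominates an invariant measure $\mu_1$ if and only if their ergodic components can be coupled so that $e_2$ dominates $e_1$ almost surely. This holds even when there is no invariant monotone coupling, as in \cite{Mester}.

\begin{example}[Countability is needed in Theorem \ref{main}]
Let $X_1=X_2=[0,1]\times\{\pm1\}$, with the simplexes of measures invariant under the change of sign. Admit the invariant plans that vanish on each of the uncountably many sets $\{((s,\sigma),(t,\sigma))\colon\sigma=\pm1\}$, where $s,t\in[0,1]$. This set of plans is local, so its extreme points have extreme marginals.

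Let $c$ be $1$ if the two signs differ and $0$ otherwise. Then $V_c=1$ on $E$, so $\widehat V_c=1$ everywhere. However, the diagonal coupling of the uniform measure with itself is admissible and has cost $0$.
\end{example}

\begin{example}[Semicontinuity is needed in Theorems \ref{onecost} and \ref{symmetric}]
Let $\ell$ be Lebesgue measure on $X_2=[0,1]$, and let $a=\ell^{\otimes\mathbb Z}$ on $X_1=[0,1]^{\mathbb Z}$. Take $\Omega=\emptyset$. Put $c(x,y)=0$ if $y$ is a coordinate of $x$, and $c(x,y)=1$ otherwise.

Then $V_c(a,\nu)$ is the mass of the part of $\nu$ singular to $\ell$. For the lower bound, note that $a$-a.e.\ $x$ has no coordinate in a given $\ell$-null set. For the upper bound, rejection sampling selects a coordinate of $x$ with any prescribed bounded density, and every density is a countable mixture of bounded ones. Thus $V_c(a,\ell)=0$ and $\widehat V_c(a,\ell)=1$.

Nevertheless, $V_c$ is affine on $\{a\}\times\calP(X_2)$, so \eqref{split} holds there. Moreover, $c$ is invariant when $\mathbb Z$ acts by the shift on $X_1$ and trivially on $X_2$.
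\end{example}

\section{Wasserstein-like distances on Borel simplexes}

Take two copies of a Polish space $X$ and of a Borel simplex $M_0$ with boundary $E_0$. For a Borel function $d\colon X\times X\to[0,\infty]$ and $p\in[1,\infty]$, put
$$
W_p^R(\mu,\nu)=\inf\{\|d\|_{L^p(\pi)}\colon\pi\in\Pi_R(\mu,\nu)\}.
$$
Like $V_c$, this function is universally measurable. Metrics below may take the value $\infty$.

\begin{theorem}\label{distance}
Let $R$ be a boundary preserving Borel restriction. For all $\mu,\nu\in M_0$ and $p\in[1,\infty]$,
\begin{equation}\label{wow}
W_p^R(\mu,\nu)=\inf_{\lambda\in\Pi(\tilde\mu,\tilde\nu)}\|W_p^R\|_{L^p(\lambda)}.
\end{equation}
The function $W_p^R$ is a pseudometric on $M_0$ if and only if it is one on $E_0$. In that case it is a metric whenever $d$ is a metric inducing the topology of $X$.
\end{theorem}

\begin{proof}
For $p<\infty$, apply Theorem \ref{main} to $c=d^p$. For $p=\infty$, let $c_t$ be $0$ on $\{d\le t\}$ and $\infty$ elsewhere. Then $V_{c_t}$ takes only the values $0$ and $\infty$, and
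$$
W_\infty^R<t\ \Longrightarrow\ V_{c_t}=0\ \Longrightarrow\ W_\infty^R\le t.
$$
By Theorem \ref{main}, $V_{c_t}(\mu,\nu)=0$ if and only if $V_{c_t}=0$ a.e.\ for some $\lambda\in\Pi(\tilde\mu,\tilde\nu)$. So if either side of \eqref{wow} is less than $t$, the other is at most $t$.

Suppose that $W_p^R$ is a pseudometric on $E_0$. In \eqref{wow}, the diagonal coupling gives $W_p^R(\mu,\mu)=0$, and transposition gives symmetry. For the triangle inequality, glue two couplings on $E_0\times E_0$ along their common marginal and apply Minkowski's inequality. These couplings are unrestricted, so the usual gluing lemma applies. Finally, if $d$ is a compatible metric and $W_p^R(\mu,\nu)=0$, then $\mu$ and $\nu$ agree on bounded Lipschitz functions and hence coincide.
\end{proof}

For instance, take for $d$ the asymptotic edit pseudometric $\bar f$ on a full shift, which is Borel but not l.s.c. By Example \ref{inv2}, the joining distance $\bar f_{\mathcal J}$ studied in \cite{BKK} is the Kantorovich distance between ergodic decompositions, with ground distance $\bar f_{\mathcal J}$.

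The triangle inequality on $E_0$ does have to be checked. Proposition 3.11 and Theorem 6.1 of \cite{Zaev} assert it for all geometric restrictions. These are given, on a closed simplex, by equalities $\pi(\omega)=0$ with $\omega\in C_b$, each of which holds for diagonal and product plans and is preserved by transposition. The following example shows that this is not sufficient.

\begin{example}
Let $X=\{1,2,3\}\times\{\pm1\}$ and $d((j,\sigma),(k,\tau))=|j-k|+1_{\sigma\ne\tau}$. Let $M_0$ consist of the measures invariant under the change of sign, with extreme points $e_1,e_2,e_3$. Admit the invariant plans under which $\sigma\tau1_{j=1,k=3}$ and $\sigma\tau1_{j=3,k=1}$ have integral zero.

Diagonal and product plans are admissible. The span of the constraints is stable under transposition, so it has a basis of symmetric and antisymmetric functions. With this basis the restriction is geometric. The set $\Pi_R$ is also local, so \eqref{wow} holds. But the only admissible plan between $e_1$ and $e_3$ is the product, and
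$$
W_1^R(e_1,e_3)=\tfrac52>2=W_1^R(e_1,e_2)+W_1^R(e_2,e_3).
$$
\end{example}

\begin{thebibliography}{99}

\bibitem{AB} L. Alaoglu, G. Birkhoff, \emph{General ergodic theorems}, Ann. of Math. 41 (1940), 293--309.

\bibitem{Bogachev} V. I. Bogachev, \emph{Kantorovich problem of optimal transportation of measures: new directions of research}, Russian Math. Surveys 77 (2022), 769--817.

\bibitem{BM} V. I. Bogachev, I. I. Malofeev, \emph{Kantorovich problems and conditional measures depending on a parameter}, J. Math. Anal. Appl. 486 (2020), 123883.

\bibitem{BKK} D. Bucki, M. Kupsa, D. Kwietniak, \emph{On (non-) equivalence of variants of $\bar f$-distance for invariant measures}, arXiv:2612.15238.

\bibitem{Calo} S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas, \emph{Bisimulation metrics are optimal transport distances, and can be computed efficiently}, Adv. Neural Inf. Process. Syst. 37 (2024).

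\bibitem{Ciosmak} K. J. Ciosmak, \emph{Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions}, arXiv:2001.11292.

\bibitem{DD} J. Delon, A. Desolneux, \emph{A Wasserstein-type distance in the space of Gaussian mixture models}, SIAM J. Imaging Sci. 13 (2020), 936--970.

\bibitem{DEN} G. Dusson, V. Ehrlacher, N. Nouaime, \emph{A Wasserstein-type metric for generic mixture models, including location-scatter and group invariant measures}, arXiv:2301.07963.

\bibitem{Dynkin} E. B. Dynkin, \emph{Sufficient statistics and extreme points}, Ann. Probab. 6 (1978), 705--730.

\bibitem{Fan} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{Farrell} R. H. Farrell, \emph{Representation of invariant measures}, Illinois J. Math. 6 (1962), 447--467.

\bibitem{GM} S. Guo, K. McGoff, \emph{Ergodic optimization with linear constraints}, arXiv:2608.02435.

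\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KL} A. S. Kechris, A. Louveau, \emph{Descriptive Set Theory and the Structure of Sets of Uniqueness}, Cambridge Univ. Press, 1987.

\bibitem{LRR} M. Larsson, J. Ruf, A. Ramdas, \emph{A complete characterization of testable hypotheses}, arXiv:2601.05217.

\bibitem{Mester} P. Mester, \emph{Invariant monotone coupling need not exist}, Ann. Probab. 41 (2013), 1180--1190.

\bibitem{Moameni} A. Moameni, \emph{Invariance properties of the Monge--Kantorovich mass transport problem}, Discrete Contin. Dyn. Syst. 36 (2016), 2653--2671.

\bibitem{Orbanz} P. Orbanz, \emph{Global optimality under amenable symmetry constraints}, arXiv:2402.07613.

\bibitem{Phelps} R. R. Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed., Springer, 2001.

\bibitem{Preiss} D. Preiss, \emph{A note on Rainwater's theorem}, arXiv:2609.36306.

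\bibitem{Varadarajan} V. S. Varadarajan, \emph{Groups of automorphisms of Borel spaces}, Trans. Amer. Math. Soc. 109 (1963), 191--220.

\bibitem{WW} H. von Weizs\"acker, G. Winkler, \emph{Integral representation in the set of solutions of a generalized moment problem}, Math. Ann. 246 (1979), 23--32.

\bibitem{YY} F. Yang, K. H. Yang, \emph{Stochastic optimization and coupling}, arXiv:2603.11448.

\bibitem{Zaev} D. Zaev, \emph{Decomposition of the Kantorovich problem and Wasserstein distances on simplexes}, arXiv:1505.03721. Published as \emph{On ergodic decompositions related to the Kantorovich problem}, Zap. Nauchn. Sem. POMI 437 (2015), 100--130. Our references are to the arXiv text.

\end{thebibliography}

\end{document}
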